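# DEEP RIEMANNIAN MANIFOLDS OF FIXED SIZE ARE UNIVERSAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that a Riemannian metric parameterized by a tanh network can reproduce the distances of any compact manifold, to any accuracy, without the network growing. For each $m$, one architecture with $O(m^2)$ parameters defines metrics on $\mathbb{R}^{2m}$ into which every compact connected Riemannian $m$-manifold embeds smoothly with arbitrarily small distance error. The earlier universality theorem uses the same dimension, but its network depends on both the manifold and the accuracy. The method also yields 1) the same guarantee in every dimension $n\ge m+2$ in which the manifold embeds and 2) one architecture on $\mathbb{R}^3$ that embeds all finite connected weighted graphs with distortion tending to 1. These results hold although tanh networks of fixed size cannot approximate all metric tensors.

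## 1 INTRODUCTION

One way to learn the geometry of data is to let a neural network output a Riemannian metric on $\mathbb{R}^n$. Anonymous (n.d.) calls the resulting spaces Deep Riemannian Manifolds. Theorem 2.3 of that paper states that every compact Riemannian $m$-manifold embeds in a Deep Riemannian Manifold of dimension $2m$ with distance error below any given $\epsilon$.

That theorem places no bound on the network. Its proof builds a suitable metric tensor and then approximates the tensor uniformly. For tanh, uniform approximation of arbitrary tensors requires arbitrarily large networks, because no fixed tanh architecture is dense in $C([0,1])$ (Yarotsky, 2021, Theorem 5). One might therefore expect the size to grow with the accuracy and with the complexity of the manifold.

In this paper, we prove that it need not grow at all. Distances are obtained by minimizing integrals of the tensor, and they can be far more complicated than the tensor itself. We first construct a simple metric in which one coordinate axis passes close to every point of a large region. We then place a bundle of twisted paths along that axis, whose lengths encode the target distances. Both parts fit in a tanh network with $O(n^2)$ parameters. Finally, we apply the result to manifolds, compact metric spaces and graphs.

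## 2 FIXED-SIZE DEEP RIEMANNIAN MANIFOLDS

This section describes the metrics we use, states our results, and compares them with the earlier guarantee.

### 2.1 CONSTRUCTION

Let $\mathcal{S}_n$ be the space of symmetric $n\times n$ matrices, and let $\mathrm{sym}:\mathbb{R}^{n(n+1)/2}\to\mathcal{S}_n$ fill in such a matrix from its upper triangle. We keep the model of Anonymous (n.d.) unchanged:

$$g_{\rm nn}=\exp\circ\,\mathrm{sym}\circ f_{\rm nn}.\tag{1}$$

Here $\exp$ is the matrix exponential, and $f_{\rm nn}$ is a feedforward network on $\mathbb{R}^n$ with tanh hidden units and an affine output layer. An *architecture* fixes the layers and the connections between consecutive layers. Its *parameters* are the weights on those connections and the biases.

Our metric has two parts.

**A dense axis.** We embed a thickened torus $\mathbb{T}^{n-1}\times(-3,3)$ in $\mathbb{R}^n$ and give it a metric comparable to a strongly sheared flat one. In this metric the $x_1$-axis looks like a tightly wound helix. A set of codimension two can be placed so that it misses the helix while each of its points is close to it.

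**A switchboard.** In a thin tube around the axis, the metric makes it expensive to leave a family of curves, which we call *wires*. Any two positions on the relevant part of the axis are joined by a wire. Each wire twists and pays tolls that depend on its current angle. Three tolls block all wires except those near a finite set. The fourth gives all the selected wires their prescribed lengths, using a single real parameter.

### 2.2 THEORETICAL PROPERTIES

Our general result concerns arbitrary continuous distances. We write $\mathcal{H}^k$ for Euclidean Hausdorff measure.

**Theorem 2.1** (Fixed-Size Approximation of Distances)**.** *For each $n\ge3$ there is a tanh architecture with $O(n^2)$ parameters and the following property. Let $K\subset\mathbb{R}^n$ be compact with $\mathcal{H}^{n-1}(K)=0$, let $\rho$ be a continuous pseudometric on $K$, and let $\epsilon>0$. Then there are parameter values and a smooth embedding $f$ of a neighborhood of $K$ into $\mathbb{R}^n$ such that*

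$$|\rho(x,y)-d_{g_{\rm nn}}(f(x),f(y))|<\epsilon\qquad\text{for all }x,y\in K.$$

*The same holds for an architecture with two hidden layers whose widths depend only on $n$.*

For manifolds, this removes all dependence of the architecture on the target and the accuracy.

**Theorem 2.2** (Fixed-Size Approximation of All Riemannian Manifolds)**.** *Let $(\mathcal{M},g)$ be a compact connected Riemannian manifold of dimension $m\ge1$, possibly with boundary. Let $n=2m$, or let $n\ge m+2$ be any dimension in which $\mathcal{M}$ embeds smoothly. For every $\epsilon>0$ there are a metric $g_{\rm nn}$ and a smooth embedding $f:\mathcal{M}\to\mathbb{R}^n$ such that*

$$|d_g(x,y)-d_{g_{\rm nn}}(f(x),f(y))|<\epsilon\qquad\text{for all }x,y\in\mathcal{M}.$$

*The tanh architecture of $g_{\rm nn}$ depends only on $n$ and has $O(n^2)$ parameters.*

The target need not be a manifold, or even a length space.

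**Corollary 2.3** (Compact Metric Spaces)**.** *For $m\ge1$, every compact metric space of covering dimension at most $m$ has topological embeddings into $(\mathbb{R}^{2m+1},g_{\rm nn})$ with arbitrarily small distance error, using the architecture of Theorem 2.1.*

Appendix A contains the proofs.

### 2.3 COMPARISON WITH THE EARLIER GUARANTEE

**Size.** In Anonymous (n.d.), the architecture is chosen after $\mathcal{M}$, $g$ and $\epsilon$. Ours is chosen before them, with no assumption on curvature, volume or topology. Since the output layer in Equation 1 already has $n(n+1)/2$ units, the order $n^2$ is the smallest possible for this model.

**Dimensions.** The fixed size costs no dimensions beyond the original $2m$. If $e(\mathcal{M})$ is the least dimension of a smooth Euclidean embedding, we may also take $n=\max\{e(\mathcal{M}),m+2\}$. This is optimal whenever $\mathcal{M}$ does not embed in $\mathbb{R}^{m+1}$.

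## 3 MANIFOLD GRAPH EMBEDDINGS

The distortion of an injective map between metric spaces is the product of its Lipschitz constant and that of its inverse. Anonymous (n.d., Theorem 4.2) embeds the vertices of any finite connected weighted graph in $\mathbb{R}^3$ with distortion tending to 1. The metrics used there are assembled edge by edge, so their description grows with the graph. An absolute constant number of parameters is enough.

**Theorem 3.1** (One Architecture for All Graphs)**.** *There is a single tanh architecture on $\mathbb{R}^3$ such that, for every finite metric space and every $\epsilon>0$, some parameter values admit an embedding into $(\mathbb{R}^3,g_{\rm nn})$ with distortion less than $1+\epsilon$.*

The plane does not suffice, whatever metric it carries (see the remark ending Appendix A). The hypothesis $n\ge3$ in Theorem 2.1 is therefore necessary.

## 4 DISCUSSION

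**Weight Magnitude.** We bound the number of parameters, but not their magnitude or precision. Some growth is unavoidable. Suppose the eigenvalues of $\mathrm{sym}\circ f_{\rm nn}$ lie in $[-T,T]$, and $k$ equidistant points embed with distortion at most 2. Their Euclidean distances then agree up to a factor $2e^T$, so comparing volumes gives $k\le(1+4e^T)^n$. Since tanh is bounded, the output parameters must be unbounded as $k\to\infty$. We make no claim that training finds our parameters.

**The Embedding.** As in the earlier theorem, $f$ is not part of the network, and the error for manifolds is additive. We do not prove a bi-Lipschitz bound at arbitrarily small scales.

**Low Codimension.** Our proof moves the target off a line, which needs codimension two. We do not know whether one architecture on $\mathbb{R}^n$ handles all compact hypersurfaces when $n\ge3$.

## 5 RELATED WORK

**Fixed-Size Approximation.** Networks of fixed size can approximate all continuous functions if the activation is specially designed or has a periodic part (Maiorov & Pinkus, 1999; Yarotsky, 2021; Shen et al., 2022). Boshernitzan (1986) gave related universal formulae built from oscillating integrals. We borrow from this literature the storage of many values in one parameter through an irrational winding on a torus. The frequencies $1/(\pi+t)$ are those of Shen et al. In our setting the periodicity comes from the rotation of the wires, so the activation needs none. The emulation of polynomials by smooth activations is standard (Pinkus, 1999; De Ryck et al., 2021).

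**Approximation of Metrics.** Length metrics can be approximated by surfaces (Cassorla, 1992), by Riemannian metrics on a given manifold (Ferry & Okun, 1995), and by conformally flat metrics (Contreras Hip & Gwynne, 2024). Liu et al. (2026) embed graphs almost isometrically in surfaces whose genus depends on the graph. None of these works gives a family with a fixed number of parameters. Cheap channels in an expensive background are a common device in this area and also appear in Anonymous (n.d.). Making a simple curve dense by a change of coordinates is in the spirit of Anosov & Katok (1970).

**Neural Metric Embeddings.** Kratsios et al. (2023) embed finite metric spaces in spaces of Gaussian mixtures, and Sáez de Ocáriz Borde & Kratsios (2024) embed them exactly in trainable quasi-metric spaces. Their distances are not of the Riemannian form considered here. They also bound the size of the encoder, which we do not.

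## 6 CONCLUSION

We have shown that Deep Riemannian Manifolds remain universal when the tanh architecture is fixed in advance and has, up to a constant factor, as many parameters as a single matrix. It remains to determine how large the weights must be and whether codimension one suffices.

## REFERENCES

Anonymous. Learning complex geometric structures from data with deep Riemannian manifolds. Manuscript under double-blind review, n.d.

D. V. Anosov and A. B. Katok. New examples in smooth ergodic theory. Ergodic diffeomorphisms. *Trans. Moscow Math. Soc.*, 23, 1970.

M. Boshernitzan. Universal formulae and universal differential equations. *Annals of Mathematics*, 124, 1986.

M. Cassorla. Approximating compact inner metric spaces by surfaces. *Indiana Univ. Math. J.*, 41, 1992.

A. A. Contreras Hip and E. Gwynne. Approximation of length metrics by conformally flat Riemannian metrics. arXiv:2410.23304, 2024.

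T. De Ryck, S. Lanthaler, and S. Mishra. On the approximation of functions by tanh neural networks. arXiv:2104.08938, 2021.

S. Ferry and B. Okun. Approximating topological metrics by Riemannian metrics. *Proc. Amer. Math. Soc.*, 123, 1995.

W. Hurewicz and H. Wallman. *Dimension Theory*. Princeton University Press, 1941.

A. Kratsios, V. Debarnot, and I. Dokmanić. Small transformers compute universal metric embeddings. *JMLR*, 24, 2023.

S. Liu, Z. Li, and B. Li. Almost-isometric embeddings of graphs into Riemannian manifolds. arXiv:2611.29469, 2026.

V. Maiorov and A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing*, 25, 1999.

A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8, 1999.

H. Sáez de Ocáriz Borde and A. Kratsios. Neural snowflakes: Universal latent graph inference via trainable latent geometries. In *ICLR*, 2024.

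Z. Shen, H. Yang, and S. Zhang. Deep network approximation: Achieving arbitrary accuracy with fixed number of neurons. *JMLR*, 23, 2022.

H. Whitney. The self-intersections of a smooth $n$-manifold in $2n$-space. *Annals of Mathematics*, 45, 1944.

D. Yarotsky. Elementary superexpressive activations. In *ICML*, 2021.

## A STATEMENTS WITH PROOFS

A *field* is a continuous map $S:\mathbb{R}^n\to\mathcal{S}_n$. It gives a vector $v$ at $x$ the norm $|v|_S=(v^\top e^{S(x)}v)^{1/2}$, and $d_S$ is the resulting distance. Paths are piecewise $C^1$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm, and $\Gamma=\mathbb{R}e_1$ for the first axis. Constants $C$, and those implicit in $\asymp$, depend only on $n$. The constants in $O(n)$ and $O(n^2)$ are absolute.

A *program* is a sequence of gates with inputs $x_1,\dots,x_n$. From earlier values $a,b$, a gate computes one of

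$$\alpha a+\beta b+\gamma,\qquad ab,\qquad \mathrm{ramp}(a)=\min\{1,\max\{0,a\}\}.$$

Ramps are applied only to affine functions of $x$. The wiring of a program is fixed, while the coefficients $\alpha,\beta,\gamma$ are adjustable.

**Lemma A.1** (Emulation by tanh Networks)**.** *Fix a program with $O(n)$ gates that computes scalars $\sigma_0,\dots,\sigma_{10}$ and vectors $W_1,\dots,W_{10}\in\mathbb{R}^n$. There is an architecture with $O(n^2)$ parameters such that, for every choice of coefficients,*

$$S=\sigma_0I+\sum_{j=1}^{10}\sigma_jW_jW_j^\top\tag{2}$$

*is a locally uniform limit of fields $\mathrm{sym}\circ f_{\rm nn}$. There is also such an architecture with two hidden layers and widths depending only on $n$.*

*Proof.* As $h\downarrow0$, we have the locally uniform limits

$$\frac{\tanh(ha)}h\to a,\qquad \frac{\tanh(1+ha)+\tanh(1-ha)-2\tanh1}{h^2\tanh''(1)}\to a^2,\qquad a\tanh\frac ah\to|a|.$$

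Also $4ab=(a+b)^2-(a-b)^2$ and $2\,\mathrm{ramp}(a)=1+|a|-|a-1|$. Locally uniform convergence of continuous maps is preserved by composition. So the identity and every gate are limits of tanh networks with two hidden layers and bounded size.

Evaluate one gate per stage, and carry all earlier values forward by approximate identities. Each value is an affine function of boundedly many neurons, and this function is absorbed into the next layer. There are $O(n)$ stages with $O(n)$ parameters each. Every entry of Equation 2 then needs boundedly many further gates. Evaluating the entries in parallel takes $O(n^2)$ more parameters.

For the second claim, the same limits show that $S$ is a limit of polynomials, of degree bounded in terms of $n$, in $O(n)$ first-layer neurons. Such a polynomial is a linear combination of boundedly many powers $t^j$ of linear forms. Each $t^j$ is a limit of multiples of $j$-th finite differences of $h\mapsto\tanh(b+ht)$ at $0$, where $\tanh^{(j)}(b)\neq0$. These differences form the second layer. □

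**Lemma A.2** (Dense Axis)**.** *For each integer $N\ge7$ there are a field $T$ and a local diffeomorphism $F:\mathbb{R}^{n-1}\times(-3,3)\to(-3,3)^n$, injective on $(-2,2)^n$, with these properties.*

1. *$|DF\,v|_T\ge C^{-1}N^{-1/4}|v|$ for all tangent vectors $v$.*
2. *Each point of $F([-1,1]^n)$ is joined to $\Gamma$ by a path in $(-3,3)^n$ of $T$-length at most $CN^{-3/4}$.*
3. *$F^{-1}(\Gamma)$ lies in a countable union of parallel lines.*
4. *$T=\sigma UU^\top+\sigma'VV^\top$, where $\sigma,\sigma',U,V$ are computed by a program with $O(n)$ gates whose wiring depends only on $n$.*

*Proof.* **Coordinates.** Define polynomials by $z_1=x_1$ and $z_{k+1}=z_k^2+x_{k+1}^2-4$ for $1\le k<n$. Put $z=z_n$ and $\Omega=\{|z|<3\}$. Descending induction shows that $1<z_k^2+x_{k+1}^2<7$ on $\Omega$. Hence $\Omega\subset(-3,3)^n$, and the equations

$$(z_k,x_{k+1})=\sqrt{z_{k+1}+4}\,(\cos\theta_k,\sin\theta_k)\tag{3}$$

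define a diffeomorphism $\Psi:(\theta,z)\mapsto x$ from $(\mathbb{R}/2\pi\mathbb{Z})^{n-1}\times(-3,3)$ onto $\Omega$. The Jacobian of each substitution in Equation 3 has orthogonal columns with lengths in $[1/6,3]$. So the singular values of $D\Psi$ lie in $[6^{1-n},3^{n-1}]$.

Set $a_k=N^{n-k}$ for $1\le k<n$, $A=a_1$, and

$$F(\varphi,z)=\Psi(\varphi-az,z).$$

This map is injective on $(-2,2)^n$. Its value lies on $\Gamma$ exactly when $\varphi\in az+\pi\mathbb{Z}^{n-1}$, which proves property 3.

**The sheared norm.** In the coordinates $(\theta,z)$, consider

$$\omega=dz+A^{-1}d\theta_1,\qquad X=\sum_{k<n}N^{1-k}\partial_{\theta_k}-A^{-1}\partial_z.$$

Both have length in $[1,2]$, and $\omega(X)=0$. A vector $v=(v_1,\dots,v_{n-1},v_z)$ in these coordinates has components $(y,v_z)$ in the coordinates $(\varphi,z)$, where $y_k=v_k+a_kv_z$. We claim that

$$|(y,v_z)|\asymp\nu(v):=A|\omega(v)|+\mathrm{dist}(v,\mathbb{R}X)+|v|/A.\tag{4}$$

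Indeed, $A\omega(v)=y_1$ and $v=(y,0)-Av_zX$, so $\nu(v)\le3|y|+2|v_z|$. Conversely, write $v=w+tX$ with $|w|=\mathrm{dist}(v,\mathbb{R}X)$. The $y$-components of $X$ vanish, so

$$y_k=w_k+a_kw_z=w_k+(a_k/A)(y_1-w_1).$$

Thus $|y_k|\le2\nu(v)$. Also $|v_z|=|\omega(v)-v_1/A|\le\nu(v)$. This proves Equation 4.

**Polynomial directions.** Put $s_k=2(z_{k+1}+4)$ and $G_k=s_k\cdots s_{n-1}$, with $G_n=1$. On $\Omega$, define

$$U=(z_2+4)\nabla z+A^{-1}(-x_2,x_1,0,\dots,0),\qquad V=G_1\,D\Psi\,X.$$

The vector $U$ is the Euclidean dual of $(z_2+4)\omega$, so $U\perp V$. The bounds on $D\Psi$ give $|U|,|V|\in[b^{-1},b]$ with $b=50^n$.

Both vectors extend to polynomials computable with $O(n)$ gates. For $U$, put $P_k=\prod_{j=k}^{n-1}2z_j$ and use $\partial_1z=P_1$ and $\partial_{k+1}z=2x_{k+1}P_{k+1}$. For $V$, put $\beta_k=G_k\,dz_k(X)$. Differentiating Equation 3 gives

$$\beta_n=-1/A,\qquad\beta_k=z_k\beta_{k+1}-N^{1-k}G_kx_{k+1},$$

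$$V_1=\beta_1,\qquad V_{k+1}=s_1\cdots s_{k-1}\,(x_{k+1}\beta_{k+1}+N^{1-k}G_kz_k).$$

Split $\xi=D\Psi\,v$ orthogonally as $\xi_U+\xi_V+\xi_\perp$, with $\xi_U$ parallel to $U$ and $\xi_V$ parallel to $V$. The three terms of $\nu(v)$ are comparable to $A|\xi_U|$, $|\xi_U+\xi_\perp|$ and $|\xi|/A$. Therefore

$$\nu(v)\asymp A|\xi_U|+|\xi_\perp|+|\xi_V|/A\asymp|\xi|_{T^*},\qquad T^*=2\log A\left(\frac{UU^\top}{|U|^2}-\frac{VV^\top}{|V|^2}\right).$$

**Removing the divisions.** Let $J=O(n)$ be the least integer with $2^J\ge b^4\log(4n)$, and set

$$q(t)=b^{-2}\prod_{j=0}^{J-1}\left(1+(1-t/b^2)^{2^j}\right).$$

Repeated squaring computes $q$ with $O(n)$ gates. For $t\in[b^{-2},b^2]$,

$$tq(t)=1-(1-t/b^2)^{2^J}\in\left[1-\tfrac1{4n},\,1\right].$$

Define $T=2\log A\,\big(q(|U|^2)UU^\top-q(|V|^2)VV^\top\big)$ on $\mathbb{R}^n$. This satisfies property 4. On $\Omega$, the matrices $T$ and $T^*$ have common eigenvectors, and corresponding eigenvalues differ by at most $\frac12\log N$. With Equation 4, this gives

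$$C^{-1}N^{-1/4}|v|\le|DF\,v|_T\le CN^{1/4}|v|\tag{5}$$

for every vector $v$ in the coordinates $(\varphi,z)$. Property 1 follows.

**Density.** Let $(\varphi,z)\in[-1,1]^n$ and start with $z'=z$. For $k=n-1,\dots,1$ in turn, change $z'$ by at most $\pi/a_k$ so that $a_kz'\equiv\varphi_k\pmod{2\pi}$. The later steps change $a_kz'$ by at most $\pi\sum_{j\ge1}N^{-j}\le2\pi/N$. Likewise, the final value satisfies $|z'-z|\le2\pi/N<1$.

So $(\varphi,z)$ is within $2\pi\sqrt n/N$ of a point $(\varphi',z')$ with $\varphi'\in az'+2\pi\mathbb{Z}^{n-1}$. By Equation 5, the image of the segment between them is a path as in property 2. □

For the next lemma, let $\mathbb{D}=\{p\in\mathbb{C}:|p-6-6i|\le5\}$ and $E=\{|p|\le22\}$. The disc $\mathbb{D}$ lies in the open first quadrant, and $3<|p|<14$ on it. Its interior contains the square $\Sigma=[3,9]+i[3,9]$.

**Lemma A.3** (Prescribed Tolls)**.** *Let $h:E\to[0,\infty)$ be continuous and let $\eta>0$. There are real polynomials $c_1,\dots,c_4$ on $\mathbb{C}=\mathbb{R}^2$ of degree at most two, and functions $\Theta_j(t)=\alpha_jt+\xi_j/(\pi+t)$ with $\Theta_1=0$, such that*

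$$\ell(p)=\sum_{j=1}^4\exp c_j\big(e^{i\Theta_j(|p|^2)}p\big)$$

*satisfies $\ell>h$ on $E$. Moreover, $\ell<h+5\eta$ on a finite set $Z\subset\mathbb{D}$ that has a point within $\eta$ of each point of $\Sigma$.*

*Proof.* For a positive integer $k$, put $\Theta_2(t)=-\pi kt$ and $\Theta_3(t)=-\pi(k+k^2)t$. Let $Z$ consist of the $p\in\mathbb{D}$ for which $e^{i\Theta_2(|p|^2)}p$ and $e^{i\Theta_3(|p|^2)}p$ are both real. Equivalently, for some integer $j$,

$$|p|^2=j/k^2,\qquad\arg p\equiv\pi j/k\pmod\pi.$$

So $Z$ is finite, and its points have distinct rational values of $|p|^2$.

Given $p\in\Sigma$, consider $k$ consecutive integers $j$ within $k$ of $k^2|p|^2$. One of them has $\pi j/k$ within $\pi/k$ of $\arg p$ modulo $\pi$. This gives a solution of the displayed conditions at distance $O(1/k)$ from $p$, uniformly on $\Sigma$. Fix $k$ so large that this solution lies in $\mathbb{D}$ and within $\eta$ of $p$.

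Let $c_4(p)=\nu\,\mathrm{Im}\,p$, where $\nu>\max_Z|\log(h+\eta)|$. For each $p\in Z$, a nonempty open set of angles $\vartheta$ satisfies

$$h(p)<\exp c_4(e^{i\vartheta}p)<h(p)+2\eta.\tag{6}$$

The numbers $1/(\pi+|p|^2)$, $p\in Z$, are linearly independent over $\mathbb{Q}$. Indeed, a relation would give a rational function over $\mathbb{Q}$ that vanishes at the transcendental number $\pi$. That function would vanish identically, and so would its residues.

Kronecker's theorem states that a line whose direction has rationally independent coordinates is dense in the torus. So there is $\xi_4\in\mathbb{R}$ such that $\vartheta=\xi_4/(\pi+|p|^2)$ satisfies Equation 6 for all $p\in Z$ at once. Set $\Theta_4(t)=\xi_4/(\pi+t)$. The fourth term of $\ell$ now exceeds $h$ on a relatively open set $O\subset E$ containing $Z$.

Finally, take

$$c_1(p)=\log\eta+\mu\,(|p-6-6i|^2-25),\qquad c_2(p)=c_3(p)=\log\eta+\mu\,(\mathrm{Im}\,p)^2.$$

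For every $\mu>0$, the first three terms of $\ell$ sum to at most $3\eta$ on $Z$. On the compact set $E\setminus O$, the largest of the three quantities multiplying $\mu$ in $\ell$ is continuous and positive. So $\ell>h$ there as well once $\mu$ is large. □

**Lemma A.4** (Switchboard)**.** *Let $n\ge3$ and $\delta>0$. Let $S_0$ be a field, and let $u:\mathbb{R}^n\to\mathbb{R}^L$ be smooth and supported in $(-3,3)^n$, with $\|Du\,v\|\le|v|_{S_0}$. Let $K'\subset(-3,3)^n\setminus\Gamma$ be compact. Suppose each point of $K'$ is joined to $\Gamma$ by a path in $(-3,3)^n$ of $S_0$-length at most $\delta$. Then there is a field*

$$S=\chi_0S_0+\sigma_0I+\sum_{k=1}^8\sigma_kY_kY_k^\top$$

*such that every field $S'$ sufficiently close to $S$ uniformly on $B=[-30,30]^n$ satisfies*

$$\big|\,d_{S'}(x,y)-\|u(x)-u(y)\|\,\big|\le11\delta\qquad\text{for all }x,y\in K'.$$

*The functions $\chi_0,\sigma_k,Y_k$ are computed by a program with $O(n)$ gates whose wiring depends only on $n$.*

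*Proof.* Choose $H\ge1$ with $|v|_{S_0}\le H|v|$ on $B$. Then $u$ is $H$-Lipschitz. Apply Lemma A.3 with $\eta=\delta/(20H)$ and

$$h(q)=\big\|u((\mathrm{Re}\,q-6)e_1)-u((\mathrm{Im}\,q-6)e_1)\big\|,$$

and put $\Theta_5=-\pi/2$. We will choose a small $r\in(0,1)$ and then large $\beta,\lambda,\kappa,M$, in that order.

**Wires.** Use the coordinates

$$p=(x_1+6)+ix_2/r,\qquad\tau=x_3/r,\qquad\zeta=(x_4,\dots,x_n)/r,$$

omitting $\zeta$ if $n=3$. Define open boxes

$$Q=\{|\mathrm{Re}\,p|,|\mathrm{Im}\,p|<15,\ 0<\tau<8,\ \|\zeta\|<1\},$$

$$Q'=\{|\mathrm{Re}\,p|,|\mathrm{Im}\,p|<16,\ 0<\tau<8,\ \|\zeta\|<2\}.$$

The *rooms* are $R_0=\mathbb{R}^n\setminus\overline{Q'}$ and $R_k=Q\cap\{k-1<\tau<k\}$ for $1\le k\le8$. The tube $\Xi=\{\max_{i\ge2}|x_i|\le17r\}$ contains $\overline{Q'}$ in its interior. We take $r$ so small that $\Xi$ misses $K'$.

For $1\le j\le4$, let $\Theta(t,\tau)=\Theta_j(t)$ when $2j-2\le\tau\le2j-1$. When $2j-1\le\tau\le2j$, interpolate affinely in $\tau$ from $\Theta_j(t)$ to $\Theta_{j+1}(t)$. The *wire* labelled $(q,\zeta)$ is the curve

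$$p=e^{i\Theta(|q|^2,\tau)}q,\qquad0\le\tau\le8,$$

with $\zeta$ constant. Since $|p|=|q|$, the wires partition the slab $0\le\tau\le8$, and $(q,\tau,\zeta)$ are smooth coordinates on each closed slab $k-1\le\tau\le k$.

A wire starts at $x_1=\mathrm{Re}\,q-6$ and ends at $x_1=\mathrm{Im}\,q-6$. If $q\in E$ and $\|\zeta\|\le1$, its endpoints are within $Cr$ of $\Gamma$. Since $\ell-h$ has a positive minimum on $E$, for small $r$ all such wires satisfy

$$\|u(\text{end})-u(\text{start})\|<\ell(q).\tag{7}$$

This includes every wire that meets $\overline Q$, because $15\sqrt2<22$.

**Metrics in the rooms.** Put $\Delta_j=(\Theta_{j+1}-\Theta_j)(|p|^2)$. In the coordinates $x$, the wires in slab $k$ are tangent to $Y_k$, where

$$Y_{2j-1}=re_3,\qquad Y_{2j}=(\pi+|p|^2)\,(-\Delta_j\,\mathrm{Im}\,p,\ r\Delta_j\,\mathrm{Re}\,p,\ r,\ 0,\dots,0).$$

These are polynomials of degree at most five in $(x_1,x_2)$, and $|Y_k|\ge r$. Set $b_{2j-1}=c_j(p)-\log r$, $b_{2j}=-\beta$, and

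$$S_k=2b_kI+\lambda\,(|Y_k|^2I-Y_kY_k^\top),\qquad1\le k\le8.$$

Splitting $v$ into parts parallel and perpendicular to $Y_k$ gives

$$|v|_{S_k}^2=e^{2b_k}\big(|v_\parallel|^2+e^{\lambda|Y_k|^2}|v_\perp|^2\big).\tag{8}$$

Measure each wire using $S_k$ in slab $k$. Its length does not depend on $\lambda$, and the four odd slabs contribute exactly $\ell(q)$. Choose $\beta$ so that the even slabs contribute at most $\eta$ in total for all $q\in E$.

**A map that rules out shortcuts.** On each wire, let $\hat u$ interpolate between the two endpoint values of $u$, affinely in arc length. Then $\hat u$ is continuous, smooth on each closed slab, independent of $\lambda$, and equal to $u$ where $\tau\in\{0,8\}$.

By Equation 7 and compactness, there is $\alpha<1$ such that $\|D\hat u\,v_\parallel\|\le\alpha|v_\parallel|_{S_k}$ on $R_k$ for $1\le k\le8$. Both $D\hat u$ and $b_k$ are bounded there. So by Equation 8, a large $\lambda$ ensures

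$$\|D\hat u\,v_\perp\|\le\sqrt{1-\alpha^2}\,|v_\perp|_{S_k}.$$

The Cauchy–Schwarz inequality now gives $\|D\hat u\,v\|\le|v|_{S_k}$ on $R_k$.

Take a smooth cutoff $\psi(p,\zeta)$ that equals 1 on the cross-section of $Q$ and has compact support in that of $Q'$. Define $\tilde u=u+\psi(\hat u-u)$ for $0\le\tau\le8$, and $\tilde u=u$ elsewhere. This map is Lipschitz and supported in the interior of $B$. It equals $\hat u$ on $Q$ and $u$ on $R_0\supset K'$. Hence

$$\|D\tilde u\,v\|\le|v|_{S_k}\quad\text{on }R_k,\qquad0\le k\le8.\tag{9}$$

**Patching.** For $k\ge1$, write the box $R_k$ as $\{\phi_{k,i}>0,\ 1\le i\le2n\}$, where each $\phi_{k,i}$ is an affine function of one coordinate. Describe $Q'$ in the same way by functions $\phi_{0,i}$. Set

$$\chi_0=1-\prod_i\mathrm{ramp}(1+M\phi_{0,i}),\qquad\chi_k=\prod_i\mathrm{ramp}(M\phi_{k,i})\quad(k\ge1).$$

Each $\chi_k$ takes values in $[0,1]$, vanishes outside $R_k$, and tends pointwise to 1 on $R_k$ as $M\to\infty$.

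Choose $\kappa$ larger than every eigenvalue of $S_0,\dots,S_8$ on $B$, and such that $\tilde u$ is $e^{\kappa/2}$-Lipschitz. Define

$$S=\kappa I+\sum_{k=0}^8\chi_k\,(S_k-\kappa I).$$

This field has the stated form. The cutoffs take $O(n)$ gates, and the polynomials $b_k,Y_k$ take boundedly many.

On $R_k\cap B$, the matrix $S$ is a convex combination of the commuting matrices $S_k$ and $\kappa I$. So $|v|_{S_k}\le|v|_S\le e^{\kappa/2}|v|$ there. Outside the rooms, $S=\kappa I$. Using Equation 9 in the rooms and the Lipschitz bound elsewhere, every path $\gamma$ in $\mathbb{R}^n$ satisfies

$$\|(\tilde u\circ\gamma)'\|\le\mathbb{1}_{\{\gamma\in B\}}\,|\gamma'|_S\qquad\text{almost everywhere}.\tag{10}$$

**Short paths.** Let $x,y\in K'$. Follow their given paths toward $\Gamma$ until they first meet $\partial\Xi$, at $x'$ and $y'$. Choose $q\in Z$ within $\eta$ of $(x_1'+6)+i(y_1'+6)\in\Sigma$. The wire $(q,0)$ lies in $Q$ apart from its endpoints, and its length is at most $h(q)+6\eta$.

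Join $x'$ to the start of this wire by moving within $\partial\Xi$ to the face $x_3=-17r$, and then in the direction $e_3$. Join the end of the wire to $y'$ by moving in the direction $e_3$ to the face $x_3=17r$, and then within $\partial\Xi$. This is possible because the boundary of a cube in $\mathbb{R}^{n-1}$ is connected for $n\ge3$. Each connector can be taken in $B$ with Euclidean length at most $\eta+Cr$. It lies in $R_0$ except where it touches the wire.

Since $\|u(x)-u(x')\|$ and $\|u(y)-u(y')\|$ are at most $\delta$,

$$h(q)\le\|u(x)-u(y)\|+2\delta+2H(\eta+Cr).$$

The whole path from $x$ to $y$ lies in the rooms except at finitely many times. Measured using $S_k$ in $R_k$, its length is at most

$$\|u(x)-u(y)\|+4\delta+4H(\eta+Cr)+6\eta\le\|u(x)-u(y)\|+5\delta,$$

provided $r$ was chosen with $8HCr\le\delta$. By dominated convergence, its $S$-length tends to this room-by-room length as $M\to\infty$.

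Take a finite Euclidean $\delta e^{-\kappa/2}$-net in $K'$. Fix $M$ so that the paths between all pairs $x,y$ in the net have $S$-length at most $\|u(x)-u(y)\|+6\delta$. The segment from a point of $K'$ to a nearest net point has $S$-length at most $\delta$ and changes $\tilde u$ by at most $\delta$. So any $x,y\in K'$ are joined within $B$ by a path of $S$-length at most $\|u(x)-u(y)\|+10\delta$.

**Stability.** Let $0<t<1$. If $S'$ is close enough to $S$ on $B$, then $(1-t)|v|_S\le|v|_{S'}\le(1+t)|v|_S$ there. Equation 10 and the paths just constructed give

$$(1-t)\|u(x)-u(y)\|\le d_{S'}(x,y)\le(1+t)\big(\|u(x)-u(y)\|+10\delta\big)$$

for $x,y\in K'$, whatever the values of $S'$ outside $B$. Since $u$ is bounded, a small $t$ completes the proof. □

**Theorem A.5** (Fixed-Size Approximation of Distances)**.** *Theorem 2.1 holds for the two architectures that Lemma A.1 assigns to the combined programs of Lemmas A.2 and A.4.*

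*Proof.* Put $\delta=\epsilon/15$. After a dilation, we may assume $K\subset(-\frac12,\frac12)^n$.

Choose a finite $\delta$-net $p_1,\dots,p_L$ of $(K,\rho)$. By the triangle inequality, the Fréchet map $x\mapsto(\rho(x,p_i))_i$ reproduces $\rho$ in the maximum norm with error at most $2\delta$. Approximate its coordinates within $\delta/2$ on $K$ by polynomials, and multiply by a cutoff equal to 1 on $K$. This gives a smooth map $u_0$ supported in $(-1,1)^n$ with

$$\big|\,\|u_0(x)-u_0(y)\|-\rho(x,y)\,\big|\le3\delta\qquad\text{for }x,y\in K.$$

Let $\Lambda\ge1$ be a Lipschitz constant of $u_0$. Apply Lemma A.2 with $N$ so large that $C^2\Lambda N^{-1/2}\le\delta$, where $C$ is the constant of that lemma.

Project $K$ orthogonally along the lines in property 3. The image is a null set in a hyperplane, since $\mathcal{H}^{n-1}(K)=0$. So almost every translate of $K$ misses each of these countably many lines. Choose $t\in(-\frac12,\frac12)^n$ such that $K+t$ misses all of them. Then $f(x)=F(x+t)$ is a smooth embedding of $(-1,1)^n$, and $K'=f(K)$ misses $\Gamma$.

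Let $u=u_0\circ f^{-1}$, extended by zero, and set

$$S_0=T+2\log\big(C\Lambda N^{1/4}\big)\,I.$$

Property 1 gives $|Df\,v|_{S_0}\ge\Lambda|v|\ge\|Du_0\,v\|$. Hence $\|Du\,v\|\le|v|_{S_0}$ everywhere. Property 2 joins each point of $K'$ to $\Gamma$ by a path in $(-3,3)^n$ of $S_0$-length at most $C^2\Lambda N^{-1/2}\le\delta$.

Lemma A.4 now applies. By property 4, the field $S$ it produces has the form of Equation 2, with two rank-one terms from $T$ and eight from the rooms. Its program has $O(n)$ gates and a wiring that depends only on $n$. The data $K,\rho,\epsilon$ affect only the coefficients.

By Lemma A.1, either architecture can make $S'=\mathrm{sym}\circ f_{\rm nn}$ as close to $S$ on $B$ as Lemma A.4 requires. Then $d_{g_{\rm nn}}=d_{S'}$, and the total error is at most $11\delta+3\delta<\epsilon$. □

*Proof of Theorem 2.2.* If $\mathcal{M}$ is smoothly embedded in $\mathbb{R}^n$ with $n\ge m+2$, then $\mathcal{H}^{n-1}(\mathcal{M})=0$. Theorem 2.1 applies with $\rho=d_g$. Every compact smooth $m$-manifold embeds in $\mathbb{R}^{2m}$ (Whitney, 1944; pass to the double if there is a boundary). This covers $n=2m$ for $m\ge2$.

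It remains to treat $m=1$, $n=2$. An interval embeds isometrically in a circle, so let $\mathcal{M}$ be a circle of length $l$. Map it at constant speed onto the unit circle, and put

$$S=\big(2\log(l/2\pi)+\lambda(|x|^2-1)^2\big)I.$$

Arcs of the unit circle have the correct length. Fix a small $\eta>0$. For large $\lambda$, a path from the unit circle has $S$-length greater than $l$ by the time it leaves the annulus $1-\eta\le|x|\le1+\eta$. Inside the annulus, radial projection onto the circle multiplies $S$-lengths by at most $(1-\eta)^{-1}$. So $(1-\eta)d_g\le d_S\le d_g$ on the circle. These estimates use only the metric on the annulus, so they persist, with arbitrarily small loss, under the approximation of Lemma A.1. □

*Proof of Corollary 2.3.* By Szpilrajn's theorem, a separable metric space of dimension at most $m$ is homeomorphic to a set $K\subset\mathbb{R}^{2m+1}$ with $\mathcal{H}^{m+1}(K)=0$ (Hurewicz & Wallman, 1941, Chapter VII). In our case $K$ is compact, and $\mathcal{H}^{2m}(K)=0$ because $m+1\le2m$. Apply Theorem 2.1 to the metric transported to $K$. □

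*Proof of Theorem 3.1.* Identify the space with any finite set $K\subset\mathbb{R}^3$ of the same cardinality, and let $s$ be its least positive distance. For $0<t<1$, Theorem 2.1 with error $ts$ gives distortion at most $(1+t)/(1-t)$. Take $t$ small. □

**Remark.** *A standard planarity argument rules out $\mathbb{R}^2$. Subdivide each edge of $K_{3,3}$ into three unit edges, and suppose the vertices embed in a Riemannian plane with distortion below 2. After rescaling, no distance shrinks, and adjacent vertices are joined by paths of length below 2. In every drawing of $K_{3,3}$, two edges without a common endpoint meet. So two vertices at graph distance at least 3 have images at distance below 2, a contradiction.*
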